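# Asymptotic Global Optimality of Local Minimizers for Vanishing Viscosity: Application to the Optimal Control of a Two-Field Damage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the viscous two-field gradient damage model in two and three dimensions, with unconstrained, square integrable distributed loads and a smooth, strongly convex objective. The reduced problem is nonsmooth and nonconvex. We prove that, as the viscosity vanishes, all local minimizers converge strongly to the solution of one convex problem, and that their objective values approach the global infimum. For tracking objectives with regular targets, the rate is algebraic. Two further results delimit this phenomenon. For generic square integrable targets, nonglobal local minimizers occur at arbitrarily small viscosities, and the convergence is arbitrarily slow. For suitable constant targets, there are strongly stationary points whose objective values stay away from the infimum.

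**Key words.** nonsmooth optimal control, vanishing viscosity, global optimality, strong stationarity, needle variations, viscous damage evolution

**AMS subject classifications.** 49J20, 49J45, 49K27, 74R05

## 1. Introduction.

This paper asks how far from globally optimal a local minimizer of the following problem can be:

$$
(\mathrm Q_\epsilon)\qquad
\begin{aligned}
&\min_{\ell\in L^2(0,T;L^2(\Omega))}\quad \mathcal J(d,\varphi,\ell)\\
&\quad\text{s.t.}\quad
\begin{cases}
\epsilon\,\dot d=\max(\beta(\varphi-d)-r,0),\quad d(0)=0,\\
-\alpha\Delta\varphi+\beta\varphi=\beta d+\ell .
\end{cases}
\end{aligned}
$$

The state system is the viscous two-field damage model of [14], in the form treated by Betz [5, sect. 4]. Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, $d$ and $\varphi$ are the local and nonlocal damage, and $\ell$ is the load. The numbers $\alpha,\beta,r>0$ are fixed, and $\epsilon>0$ is the viscosity. The objective is strongly convex with Lipschitz continuous derivative; see Assumption 3.1.

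Our answer is that the error tends to zero with $\epsilon$, uniformly over all local minimizers. They all approach the unique solution of the convex problem

$$
(\mathrm Q_0)\qquad
\begin{aligned}
&\min\quad \mathcal J(d,\varphi,\ell)\\
&\ \text{s.t.}\quad
\begin{cases}
d\ge0\text{ is nondecreasing in time},\quad \beta(\varphi-d)\le r,\\
-\alpha\Delta\varphi+\beta\varphi=\beta d+\ell .
\end{cases}
\end{aligned}
$$

No sign or smallness condition is imposed on the data. Unlike the rate-independent damage model, $(\mathrm Q_0)$ lets damage grow below the threshold $r$. The reason is that a load pulse of duration $O(\epsilon)$ creates a finite amount of damage at a cost $O(\epsilon)$.

Much of the work on such problems concerns necessary conditions. Following ideas from [15, 13], Betz [5] proved that local minimizers of $(\mathrm Q_\epsilon)$ are strongly stationary. This was extended to models with fatigue in [6, 7], and a scalar rate-independent problem was treated in [10]. These conditions express that directional derivatives are nonnegative, and they do not compare a local minimizer with distant controls. For the obstacle problem, there are second order conditions for local optimality [11] and a criterion for global optimality [1]. Both have to be checked at the point in question.

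Vanishing regularization limits in the control of rate-independent systems are studied in [12, 18]. There the controls have a time derivative, and the results concern global minimizers or the approximation of a prescribed local minimizer. We are not aware of an earlier result in this area that controls all local minimizers of the viscous problems.

The paper is organized as follows. Section 2 proves the convergence result for a nonsmooth ODE with a spatially Hölder continuous input (Theorem 2.6). The proof combines an inequality of Weierstrass type with a uniform-in-space estimate of the amount by which the threshold is exceeded. Together, they show that the adjoint state and the multiplier become nonnegative in a weak sense. We do not claim that minimizers exist for all data. We therefore also prove a version that presupposes no minimizer: every connected component of every strict sublevel set contains almost optimal controls.

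Section 3 applies this to $(\mathrm Q_\epsilon)$ (Theorem 3.2) and gives an algebraic rate for tracking objectives with regular targets (Corollary 3.3).

Section 4 shows, for tracking objectives, what cannot be improved. For generic targets, local and global optimality differ at arbitrarily small viscosities (Theorem 4.1). Moreover, local minimizers cannot be replaced by strongly stationary points (Theorem 4.3). Appendix A contains the generic existence result used in the proofs.

**Notation.** We fix $T>0$ and write $\Omega_T:=(0,T)\times\Omega$ and $v^+:=\max(v,0)$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\iint$ is the integral over $\Omega_T$. The subspaces of $H^1(0,T;X)$ with zero value at $t=0$ and at $t=T$ are $H^1_0(0,T;X)$ and $H^1_T(0,T;X)$. We write $\chi_E$ for a characteristic function and $\Delta:H^1(\Omega)\to H^1(\Omega)^*$ for the weak Neumann Laplacian. A set is residual if it contains a countable intersection of dense open sets.

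## 2. Vanishing viscosity for optimal control of a nonsmooth ODE.

In this section, the elliptic equation is represented only by a space $D$ of admissible inputs. For $0<\tau\le1$, we consider pairs $y=(d,u)$ in

$$Z:=L^2(0,T;L^2(\Omega)\times D)$$

and the problem

$$
(\mathrm P_\tau)\qquad \min_{y\in\mathcal A_\tau}J(y),\qquad
\mathcal A_\tau:=\{(d,u)\in Z:\ d\in H_0^1(0,T;L^2(\Omega)),\ \tau\dot d=(u-d)^+\}.
$$

*Assumption* 2.1. The data of $(\mathrm P_\tau)$ have the following properties.

1. $\Omega\subset\mathbb R^N$ is open and bounded. The separable Hilbert space $D$ contains the constants and embeds continuously into $C^{0,\gamma}(\overline\Omega)$ for some $\gamma\in(0,1]$.
2. There are positivity preserving operators $R_\delta\in\mathcal L(L^2(\Omega),D)$, $0<\delta\le1$, with norm at most $c/\delta$. On both $L^2(\Omega)$ and $D$, they are contractions and converge strongly to the identity as $\delta\searrow0$.
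3. $J:Z\to\mathbb R$ is Fréchet differentiable and strongly convex with modulus $m>0$, and $J'$ is Lipschitz continuous with constant $L$.

This assumption is in force throughout the section. The letter $c$ denotes constants that depend only on $T$, the objects in items 1 and 2, $m$, $L$, and an upper bound for $\|J'(0)\|_{Z^*}$. We set

$$\nu:=\frac{\gamma}{4(N+\gamma)}.$$

The limit problem is

$$
(\mathrm P_0)\qquad \min_{y\in\mathcal C}J(y),\qquad
\mathcal C:=\{(d,u)\in Z:\ d\ge0\text{ is nondecreasing in }t,\ u\le d\}.
$$

Since $\mathcal C$ is a closed convex cone, $(\mathrm P_0)$ has a unique solution $y_0=(d_0,u_0)$.

The state equation is a scalar ODE for a.a. $x\in\Omega$. If $d_1,d_2$ solve it with inputs $u_1,u_2$ and arbitrary initial values, then

$$
\tau\,\partial_t(d_1-d_2)^+\le(u_1-u_2)^+,\qquad \tau\,\partial_t|d_1-d_2|\le|u_1-u_2|. \tag{2.1}
$$

In particular, $d$ depends monotonically on $u$. Moreover, $\mathcal A_\tau$ is a closed cone, homeomorphic to $L^2(0,T;D)$ via $y\mapsto u$.

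We first estimate the violation of the constraint $u\le d$. The bound is uniform in space, although we have no $\tau$-independent modulus of continuity for $d$.

**Lemma 2.2 (excess over the threshold).** *Let $y=(d,u)\in\mathcal A_\tau$ and $\sigma(t):=\|(u(t)-d(t))^+\|_{L^\infty(\Omega)}$. Then $(d,u-\sigma)\in\mathcal C$ and*

$$
\|\sigma\|_{L^2(0,T)}\le c\,\|y\|_Z,\qquad \|\sigma\|_{L^1(0,T)}\le c\,\tau^{2\nu}\|y\|_Z. \tag{2.2}
$$

*Proof.* As $d\ge0$, we have $\sigma(t)\le c\|u(t)\|_D$. This gives the first estimate and the inclusion.

For $0<k\le1$, a grid of cubes of side $k$ splits $\Omega$ into at most $ck^{-N}$ nonempty sets $\Omega_j$. Put $u_j(t):=\inf_{\Omega_j}u(t,\cdot)$ and let $d_j$ solve

$$\tau\dot d_j=(u_j-d_j)^+,\qquad d_j(0)=0.$$

On $\Omega_j$ we have $d\ge d_j$ by (2.1), and $u\le u_j+ck^\gamma\|u(t)\|_D$. Therefore

$$\sigma(t)\le\sum_j\tau\dot d_j(t)+ck^\gamma\|u(t)\|_D .$$

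From $\tau d_j\dot d_j=d_j(u_j-d_j)^+\le u_j^2/4$, we get $\tau d_j(T)\le\tau^{1/2}\|u_j\|_{L^2(0,T)}\le c\tau^{1/2}\|y\|_Z$. Integration in time yields

$$\|\sigma\|_{L^1(0,T)}\le c\,(k^{-N}\tau^{1/2}+k^\gamma)\,\|y\|_Z.$$

The choice $k=\tau^{1/(2(N+\gamma))}$ finishes the proof. ∎

**Definition 2.3.** Let $\bar y=(\bar d,\bar u)\in\mathcal A_\tau$ and $\bar s:=\bar u-\bar d$.

1. For $2\le p\le\infty$, we call $\bar y$ an *$L^p$-local minimizer* if $J(\bar y)\le J(y)$ for all $y\in\mathcal A_\tau$ such that $y-\bar y$ is sufficiently small in $L^p(0,T;L^2(\Omega)\times D)$.
2. We call $\bar y$ *strongly stationary* if there are $\xi\in H^1_T(0,T;L^2(\Omega))$ and $\mu\in L^2(\Omega_T)$ with

$$
-\dot\xi+\mu=\partial_dJ(\bar y),\qquad -\mu=\partial_uJ(\bar y)\ \text{ in }L^2(0,T;D^*), \tag{2.3a}
$$

$$
\tau\mu=\xi\ \text{ where }\bar s>0,\qquad \mu=0\ \text{ where }\bar s<0,\qquad 0\le\tau\mu\le\xi\ \text{ where }\bar s=0. \tag{2.3b}
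$$

The usual notion of local minimizer corresponds to $p=2$, and the requirement weakens as $p$ grows. For the damage model, (2.3) is the optimality system of [5]; see Remark 3.4.

The next lemma adds an inequality to that system. It uses the classical needle variations of [17]; see [8] for their use with variational inequalities. The damage produced by a needle is compensated by a shift of the input. This relies on the density of $D$ in $L^2(\Omega)$, which is the constraint qualification of [5].

**Lemma 2.4 (Weierstrass inequality).** *Let $\bar y$ be an $L^p$-local minimizer of $(\mathrm P_\tau)$ with $p<\infty$. Then $\bar y$ is strongly stationary and, for a.a. $t\in(0,T)$,*

$$
\frac1\tau\big(\xi(t),(\bar s(t)+h)^+-\bar s(t)^+\big)-(\mu(t),h)+\frac L2\|h\|_D^2\ge0\qquad\forall\,h\in D. \tag{2.4}
$$

*Proof.* Here $\tau$ is fixed, and we write $F:=\partial_dJ(\bar y)\in L^2(\Omega_T)$.

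(1) Let $v\in L^\infty(0,T;D)$. By (2.1), replacing $\bar u$ by $\bar u\pm\theta v$ changes $\bar d$ by at most $\theta\tau^{-1}T^{1/2}\|v\|_{L^2(\Omega_T)}$ in $L^\infty(0,T;L^2(\Omega))$. Local optimality and $\theta\searrow0$ give

$$|\partial_uJ(\bar y)v|\le\tau^{-1}T\,\|F\|_{L^2(\Omega_T)}\|v\|_{L^2(\Omega_T)}.$$

By density, $\partial_uJ(\bar y)=-\mu$ for some $\mu\in L^2(\Omega_T)$. With $\xi(t):=\int_t^T(F-\mu)\,dt'$, we obtain (2.3a).

(2) Let $t_0\in(0,T)$ be a Lebesgue point of the $L^2(\Omega)$-valued functions $\bar s$ and $\mu$. For $h,v\in D$ and small $\theta>0$, let $y_\theta=(d_\theta,u_\theta)\in\mathcal A_\tau$ have the input

$$u_\theta:=\bar u+\chi_{(t_0,t_0+\theta)}\,h+\theta\,\chi_{(t_0+\theta,T)}\,v .$$

The difference $\zeta:=d_\theta-\bar d$ vanishes on $[0,t_0]$, and $\sup_t\|\zeta(t)\|=O(\theta)$ by (2.1). Integrating $\tau\dot\zeta=(\bar s+h-\zeta)^+-\bar s^+$ over $(t_0,t_0+\theta)$, we find

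$$\zeta(t_0+\theta)=\theta v_0+o(\theta)\ \text{ in }L^2(\Omega),\qquad v_0:=\tau^{-1}\big((\bar s(t_0)+h)^+-\bar s(t_0)^+\big).$$

On $(t_0+\theta,T)$, both $d_\theta$ and $\bar d+\theta v$ solve the ODE with input $u_\theta$. Hence (2.1) implies

$$\sup_{t\ge t_0+\theta}\|\zeta(t)-\theta v\|\le\theta\|v-v_0\|+o(\theta).$$

By the definition of $\xi$, it follows that

$$
\begin{aligned}
J'(\bar y)(y_\theta-\bar y)&=\iint F\zeta-\mu(u_\theta-\bar u)\\
&\le\theta\Big[(\xi(t_0),v)-(\mu(t_0),h)+\|v-v_0\|\int_0^T\|F\|\,dt\Big]+o(\theta).
\end{aligned}
$$

Further, $\|y_\theta-\bar y\|_Z^2=\theta\|h\|_D^2+O(\theta^2)$, and $y_\theta-\bar y\to0$ in $L^p$ because $p<\infty$. Thus, for small $\theta$,

$$0\le J(y_\theta)-J(\bar y)\le J'(\bar y)(y_\theta-\bar y)+\tfrac L2\|y_\theta-\bar y\|_Z^2 .$$

We divide by $\theta$, let $\theta\searrow0$, and then let $v\to v_0$ in $L^2(\Omega)$. This proves (2.4) at $t_0$.

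(3) Replacing $h$ by $\theta h$ in (2.4), dividing by $\theta$, and letting $\theta\searrow0$ gives

$$(\xi(t),\max{}'(\bar s(t);h))\ge\tau(\mu(t),h),$$

where $\max'$ is the directional derivative of the positive part. By density, this holds for all $h\in L^2(\Omega)$. Testing with $\pm\chi_E$ for measurable $E\subset\Omega$ yields (2.3b). ∎

System (2.3) prescribes no sign for $\xi$ where $\bar s\ne0$, and no sign for $\mu$ where $\bar s>0$. Inequality (2.4) supplies both signs in a weak sense, up to an error that vanishes with $\tau$.

**Lemma 2.5 (asymptotic sign conditions).** *In the situation of Lemma* 2.4,

$$J'(\bar y)\bar y=0,\qquad \|\bar y\|_Z+\|J'(\bar y)\|_{Z^*}\le c. \tag{2.5}$$

*Moreover, for all $v\ge0$ for which the respective norm is finite,*

$$
\iint\xi v\ge-c\,\tau^{1/2}\|v\|_{L^2(0,T;D)},\qquad \iint\mu v\ge-c\,\tau^{\nu}\|v\|_{L^\infty(0,T;D)}. \tag{2.6}
$$

*Proof.* (1) By (2.3a) and integration by parts,

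$$
J'(\bar y)(d,u)=\iint\xi\dot d+\mu(d-u)\quad\text{for }(d,u)\in Z\text{ with }d\in H^1_0(0,T;L^2(\Omega)). \tag{2.7}
$$

Relation (2.3b) gives $\xi\,\partial_t\bar d=\tau^{-1}\xi\bar s^+=\mu\bar s$, so that $J'(\bar y)\bar y=0$. Consequently,

$$m\|\bar y\|_Z^2\le(J'(\bar y)-J'(0))\bar y\le\|J'(0)\|_{Z^*}\|\bar y\|_Z,$$

and (2.5) follows.

We next use the familiar device of testing the adjoint equation with the sign of the adjoint state; cf. [4]. By (2.3b), $\mu\operatorname{sgn}\xi=|\mu|$. Hence $-\partial_t|\xi|+|\mu|\le|\partial_dJ(\bar y)|$ a.e. in $\Omega_T$. Integration over $(t,T)$ leads to

$$\sup_t\|\xi(t)\|+\|\mu\|_{L^1(\Omega_T)}\le c. \tag{2.8}$$

(2) Let $v\ge0$ with $\|v\|_{L^2(0,T;D)}=1$. For $h\ge0$ we have $|(\bar s+h)^+-\bar s^+-h|\le|\bar s|$. We insert $h=\tau^{-1/2}v(t)$ in (2.4), multiply by $\tau$, and integrate in time:

$$\tau^{-1/2}\iint\xi v\ \ge\ -\iint|\xi||\bar s|+\tau^{1/2}\iint\mu v-\frac L2 .$$

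Since $\iint\mu v=-\partial_uJ(\bar y)v$, the right-hand side is at least $-c$ by (2.5) and (2.8).

(3) Let $v\ge0$ with $\|v\|_{L^\infty(0,T;D)}=1$, and insert $h=-k\,v(t)$, $k>0$, in (2.4). The function

$$(\bar s-kv)^+-\bar s^+=-\min(kv,\bar s^+)$$

vanishes unless $\bar s>0$, and there $\xi=\tau\mu$. With $\sigma$ associated with $\bar y$ as in Lemma 2.2, we obtain

$$k\,(\mu(t),v(t))\ge-\sigma(t)\|\mu(t)\|_{L^1(\Omega)}-\tfrac L2k^2\qquad\forall\,k>0.$$

Optimizing in $k$ gives $(\mu(t),v(t))\ge-(2L\,\sigma(t)\|\mu(t)\|_{L^1(\Omega)})^{1/2}$. By the Cauchy–Schwarz inequality, (2.2), (2.5), and (2.8),

$$\iint\mu v\ge-\big(2L\,\|\sigma\|_{L^1(0,T)}\|\mu\|_{L^1(\Omega_T)}\big)^{1/2}\ge-c\,\tau^\nu .\qquad∎$$

To test (2.6) with the solution of $(\mathrm P_0)$, we smooth it. Extending functions by zero to $t<0$, we define

$$(M_\delta v)(t):=\frac1\delta\int_{t-\delta}^tv(t')\,dt',\qquad S_\delta:=M_\delta R_\delta .$$

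Applied componentwise, $S_\delta$ is a contraction on $Z$ that converges strongly to the identity. It maps $\mathcal C$ into itself, since it preserves positivity and

$$\partial_tS_\delta d=\delta^{-1}R_\delta\big(d-d(\cdot-\delta)\big).$$

Let $g\in L^2(0,T)$ be given by $g(t):=\langle\partial_uJ(y_0)(t),1\rangle_D$, and set

$$
\omega(\delta):=\|y_0-S_\delta y_0\|_Z+\|g-M_\delta g\|_{L^2(0,T)},\qquad
\eta(\tau):=\inf_{0<\delta\le1}\big(\omega(\delta)+\delta^{-2}\tau^\nu\big). \tag{2.9}
$$

Then $\omega(\delta)\to0$ as $\delta\searrow0$, and therefore $\eta(\tau)\to0$ as $\tau\searrow0$.

**Theorem 2.6 (local minimizers are asymptotically global).** *Under Assumption* 2.1, *the following holds for all $0<\tau\le1$.*

1. *$|\inf_{\mathcal A_\tau}J-J(y_0)|\le c\,\eta(\tau)$.*
2. *Every $L^p$-local minimizer $\bar y$ of $(\mathrm P_\tau)$, $2\le p<\infty$, satisfies*
$$J(\bar y)-\inf_{\mathcal A_\tau}J+\|\bar y-y_0\|_Z^2\le c\,\eta(\tau).$$
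3. *If $V$ is a connected component of a nonempty set $\{y\in\mathcal A_\tau:J(y)<a\}$, $a\in\mathbb R$, then $\inf_VJ\le\inf_{\mathcal A_\tau}J+c\,\eta(\tau)$.*

*Proof.* (1) We begin with a lower bound. Since $\mathcal C$ is a cone, $J'(y_0)y_0=0$. As in the proof of (2.5), this gives $\|y_0\|_Z+\|g\|_{L^2(0,T)}\le c$.

Let $y\in\mathcal A_\tau$. Lemma 2.2 shows that $y-(0,\sigma)\in\mathcal C$, so the optimality of $y_0$ implies

$$
J'(y_0)(y-y_0)\ge\int_0^Tg\sigma\,dt\ge-\|g-M_\delta g\|_{L^2}\|\sigma\|_{L^2}-\delta^{-1/2}\|g\|_{L^2}\|\sigma\|_{L^1}.
$$

Using (2.2) and optimizing in $\delta$, we arrive at

$$J'(y_0)(y-y_0)\ge-c\,\eta(\tau)\|y\|_Z\qquad\forall\,y\in\mathcal A_\tau, \tag{2.10}$$

and, by strong convexity,

$$J(y)\ge J(y_0)+\tfrac m2\|y-y_0\|_Z^2-c\,\eta(\tau)\|y\|_Z\qquad\forall\,y\in\mathcal A_\tau. \tag{2.11}$$

Now $0\in\mathcal A_\tau$, and $J(y)\le J(0)$ implies $\|y\|_Z\le c$. Hence

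$$\inf_{\mathcal A_\tau}J\ge J(y_0)-c\,\eta(\tau). \tag{2.12}$$

(2) Let $\bar y$ be as in assertion 2. We have $S_\delta d_0\in H_0^1(0,T;D)$. The functions $\partial_tS_\delta d_0$ and $S_\delta(d_0-u_0)$ are nonnegative and satisfy

$$\|\partial_tS_\delta d_0\|_{L^2(0,T;D)}\le c\,\delta^{-2},\qquad\|S_\delta(d_0-u_0)\|_{L^\infty(0,T;D)}\le c\,\delta^{-3/2}.$$

Thus (2.6) and (2.7) give $J'(\bar y)S_\delta y_0\ge-c\,\delta^{-2}\tau^\nu$. By (2.5),

$$J'(\bar y)(y_0-\bar y)=J'(\bar y)S_\delta y_0+J'(\bar y)(y_0-S_\delta y_0)\ge-c\,\big(\delta^{-2}\tau^\nu+\omega(\delta)\big).$$

Strong convexity now yields

$$J(\bar y)+\tfrac m2\|\bar y-y_0\|_Z^2\le J(y_0)+c\,\eta(\tau). \tag{2.13}$$

Together with (2.12), this proves assertion 2.

The derivation of (2.13) used only that $y_0\in\mathcal C$ and $\|y_0\|_Z\le c$. It therefore applies, with the same $y_0$ and $\eta$, to local minimizers of $J-(z,\cdot)_Z$ whenever $\|z\|_Z\le1$.

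(3) Since $\mathcal A_\tau$ is locally connected, $V$ is open in $\mathcal A_\tau$. It is also bounded, and $J=a>\inf_VJ$ on $\overline V\setminus V$. By Lemma A.1, there are arbitrarily small $z\in Z$ such that $J-(z,\cdot)_Z$ attains its minimum over $\overline V$. For small $z$, the minimizer lies in $V$ and is thus an $L^2$-local minimizer on $\mathcal A_\tau$. Applying (2.13) to it and letting $z\to0$ gives

$$\inf_VJ\le J(y_0)+c\,\eta(\tau).$$

In view of (2.12), assertions 1 and 3 follow. ∎

## 3. Application to the two-field damage model.

We return to $(\mathrm Q_\epsilon)$. Problem $(\mathrm Q_0)$ is posed in the space

$$X:=L^2(\Omega_T)\times L^2(0,T;H^1(\Omega))\times L^2(\Omega_T).$$

*Assumption* 3.1. The set $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain. The functional $\mathcal J:X\to\mathbb R$ is strongly convex and Fréchet differentiable, with Lipschitz continuous derivative.

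This is assumed from now on. It covers the tracking objective of [5, sect. 4],

$$
\mathcal J_{\rm tr}(d,\varphi,\ell):=\frac12\|\varphi-\varphi_d\|^2_{L^2(0,T;H^1(\Omega))}+\frac{\alpha_1}2\|d\|^2_{L^2(\Omega_T)}+\frac{\alpha_2}2\|\ell-\ell_d\|^2_{L^2(\Omega_T)},
$$

with $\alpha_1,\alpha_2>0$ and targets $(\varphi_d,\ell_d)\in H:=L^2(0,T;H^1(\Omega))\times L^2(\Omega_T)$.

For every $\ell\in L^2(\Omega_T)$, the state system has a unique solution $(d,\varphi)$ in $H_0^1(0,T;L^2(\Omega))\times L^2(0,T;H^1(\Omega))$; see [5, Lem. 4.1]. We write $j_\epsilon(\ell):=\mathcal J(d,\varphi,\ell)$. An $L^p$-local minimizer of $(\mathrm Q_\epsilon)$ is a load that minimizes $j_\epsilon$ with respect to perturbations that are small in $L^p(0,T;L^2(\Omega))$.

**Theorem 3.2 (vanishing viscosity for the damage model).** *Under Assumption* 3.1, *problem $(\mathrm Q_0)$ has a unique solution $(d_0,\varphi_0,\ell_0)$. There is a function $\vartheta$ with $\vartheta(\epsilon)\to0$ as $\epsilon\searrow0$ such that the following holds for $0<\epsilon\le\beta$.*

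1. *$|\inf j_\epsilon-\mathcal J(d_0,\varphi_0,\ell_0)|\le\vartheta(\epsilon)$.*
2. *Every $L^p$-local minimizer $\bar\ell$ of $(\mathrm Q_\epsilon)$, $2\le p<\infty$, with states $(\bar d,\bar\varphi)$, satisfies*
$$j_\epsilon(\bar\ell)-\inf j_\epsilon+\|(\bar d,\bar\varphi,\bar\ell)-(d_0,\varphi_0,\ell_0)\|_X^2\le\vartheta(\epsilon).$$
3. *Every connected component $V$ of a nonempty set $\{\ell\in L^2(\Omega_T):j_\epsilon(\ell)<a\}$ satisfies $\inf_Vj_\epsilon\le\inf j_\epsilon+\vartheta(\epsilon)$.*

*Proof.* We choose

$$D:=\{v\in H^1(\Omega):\Delta v\in L^2(\Omega)\},\quad\|v\|_D^2:=\|v\|^2+\|\Delta v\|^2,\quad R_\delta:=(I-\delta\Delta)^{-1}.$$

On a bounded Lipschitz domain, weak solutions of the Neumann problem with right-hand side in $L^q(\Omega)$, $q>N/2$, are Hölder continuous up to the boundary, with a corresponding estimate [16, sect. 3]. As $N\le3$, we may take $q=2$, which gives Assumption 2.1.1. Assumption 2.1.2 follows from the weak maximum principle and the spectral theorem.

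Next, set

$$\tau:=\epsilon/\beta,\qquad u:=\varphi-r/\beta,\qquad\Lambda y:=-\alpha\Delta u+\beta(u-d).$$

The state system becomes $\tau\dot d=(u-d)^+$, $d(0)=0$, and $\ell=r+\Lambda y$. The map

$$y\mapsto(d,\,u+r/\beta,\,r+\Lambda y)$$

is an affine isomorphism from $Z$ onto the set of triples in $X$ that solve the elliptic equation. Its composition $J$ with $\mathcal J$ satisfies Assumption 2.1.3. In these variables, $(\mathrm Q_\epsilon)$ is $(\mathrm P_\tau)$ and $(\mathrm Q_0)$ is $(\mathrm P_0)$.

It remains to compare the topologies. For $y_1,y_2\in\mathcal A_\tau$ with loads $\ell_1,\ell_2$, we have, a.e. in $(0,T)$,

$$\|\ell_1-\ell_2\|\le c\,\|y_1-y_2\|_{L^2(\Omega)\times D},\qquad\|u_1-u_2\|_D\le c\,\big(\|\ell_1-\ell_2\|+\|d_1-d_2\|\big).$$

By (2.1) and Gronwall's inequality, the $L^p$-norms of $\ell_1-\ell_2$ and $y_1-y_2$ are equivalent for fixed $\tau$ and $2\le p\le\infty$. Hence local minimizers and connected components correspond, and Theorem 2.6 gives the claim with $\vartheta(\epsilon)=c\,\eta(\epsilon/\beta)$. ∎

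For $\mathcal J_{\rm tr}$ we use the following notation. We weight the second component of the scalar product of $H$ by $\alpha_2$, and put

$$By:=(u,\Lambda y)\in H,\qquad\|y\|_*^2:=\|By\|_H^2+\alpha_1\|d\|_{L^2(\Omega_T)}^2,\qquad e:=(\varphi_d-r/\beta,\ \ell_d-r).$$

The operator $B$ is injective, and $\|\cdot\|_*$ is an equivalent Hilbert norm on $Z$. Up to an additive constant, the objective is

$$J_e(y):=\tfrac12\|y\|_*^2-(e,By)_H. \tag{3.1}$$

**Corollary 3.3 (uniformity and rate).** *Let $\mathcal J=\mathcal J_{\rm tr}$. In Theorem* 3.2, *one function $\vartheta$ serves for all targets in a given compact subset of $H$. If*

$$\varphi_d\in H^1(0,T;H^1(\Omega))\cap L^2(0,T;D),\qquad\ell_d\in H^1(\Omega_T),$$

*one can take $\vartheta(\epsilon)=C\epsilon^{\nu/9}$ with $C$ independent of $\epsilon$.*

*Proof.* The solution $y_0$ is the $\|\cdot\|_*$-projection onto $\mathcal C$ of the Riesz representative of $(e,B\,\cdot)_H$. Hence $y_0$ and $g$ depend continuously on $e$. Strongly convergent contractions converge uniformly on compact sets, which proves the first claim.

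For the rate we use the invariance of $\mathcal C$ under $S_\delta$, in the spirit of [9]. The operator $S_\delta$ commutes with $B$ and is a contraction on $H$ and for $\|\cdot\|_*$. The operator $R_\delta$ is self-adjoint on $L^2(\Omega)$ and $H^1(\Omega)$, with

$$\|v-R_\delta v\|\le C\delta^{1/2}\|v\|_{H^1(\Omega)},\qquad\|v-R_\delta v\|_{H^1(\Omega)}\le C\delta^{1/2}\|v\|_D.$$

In the time variable, $I-M_\delta$ and $I-M_\delta^*$ have norm $O(\delta^{1/2})$ from $H^1$ to $L^2$. Therefore

$$\|e-S_\delta e\|_H+\|e-S_\delta^*e\|_H\le C\delta^{1/2}.$$

We use the contraction property and then test the variational inequality for $y_0$ with $S_\delta y_0\in\mathcal C$:

$$\|y_0-S_\delta y_0\|_*^2\le2\,(y_0,y_0-S_\delta y_0)_*\le2\,(e-S_\delta^*e,By_0)_H\le C\delta^{1/2}.$$

Finally, $g$ is a linear combination of the spatial integrals of the two components of $By_0-e$, and $R_\delta$ preserves spatial integrals. It follows that $\omega(\delta)\le C\delta^{1/4}$. We take $\delta=\tau^{4\nu/9}$ in (2.9). ∎

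*Remark* 3.4. Put $\lambda:=\mu/\beta$ and $w:=-\partial_\ell\mathcal J(\bar d,\bar\varphi,\bar\ell)$. By the chain rule, (2.3a) reads

$$-\dot\xi+\beta\lambda-\beta w=\partial_d\mathcal J,\qquad-\beta\lambda-\alpha\Delta w+\beta w=\partial_\varphi\mathcal J,$$

where the second equation is tested with $L^2(0,T;D)$. Since $-\alpha\Delta+\beta$ maps $D$ onto $L^2(\Omega)$, the function $w$ coincides with the weak solution in $L^2(0,T;H^1(\Omega))$. Moreover, $\tau\mu=\epsilon\lambda$ and $\beta\bar s=\beta(\bar\varphi-\bar d)-r$. Thus (2.3) is equivalent to the strong stationarity system [5, (4.19)]. For $p=2$, the first assertion of Lemma 2.4 is then [5, Thm. 4.5].

## 4. Nonglobal local minimizers and strongly stationary points.

Throughout this section, $\mathcal J=\mathcal J_{\rm tr}$ with arbitrary fixed $\alpha_1,\alpha_2>0$. We first show that the error in Theorem 3.2.2 need not be zero for small $\epsilon$, and that it has no rate for general targets.

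**Theorem 4.1 (nonglobal local minimizers are generic).** *Let $\{\epsilon_k\}\subset(0,\beta]$ and $\{\vartheta_k\}\subset(0,\infty)$ tend to zero. For all targets in a residual subset of $H$, every problem $(\mathrm Q_{\epsilon_k})$ has a global minimizer, and for infinitely many $k$ it also has an $L^2$-local minimizer $\bar\ell_k$ with*

$$j_{\epsilon_k}(\bar\ell_k)>\min j_{\epsilon_k}+\vartheta_k .$$

The proof rests on a model problem. In a final period, damage growth is rewarded in one small ball and penalized in a neighboring one. The input can hardly distinguish the two balls. The reward can therefore be collected only if the penalized ball has been damaged sufficiently beforehand, and a small amount of such damage brings only costs.

In the next lemma, $Z$, $H$, and (3.1) refer to the time interval $(0,2)$. We let $\mathcal B$ be the set of $y=(d,u)\in Z$ with $d\in H^1(0,2;L^2(\Omega))$, $\dot d=(u-d)^+$, and $d(0)\ge0$.

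**Lemma 4.2.** *There are a target $e_1\in H$, a constant $c_\Psi$, and a ball $K_1\subset\Omega$ with the following properties. Set $\Psi:=J_{e_1}+c_\Psi$, and let $\pi(y)$ be the mean value of $d(1)$ over $K_1$.*

1. *$\Psi(y)\ge\pi(y)-\frac14$ for all $y\in\mathcal B$ with $\pi(y)\le1$.*
2. *There are $y^0,y^1\in\mathcal B$ with zero initial damage such that $\pi(y^0)=0$, $\Psi(y^0)\le\frac14$, and $\Psi(y^1)\le-2$.*

*Proof.* (1) Inside a ball of radius $\varrho$ contained in $\Omega$, choose balls $K_1,K_2$ with disjoint closures in $\Omega$. Denote the mean over $K_i$ by $\langle\cdot\rangle_i$. Let $\phi\in C_c^\infty(\Omega;[0,1])$ equal $0$ on $K_1$ and $1$ on $K_2$. With $a:=1-\exp(-1)$, define

$$u^0:=-\tfrac2a\,\phi\ \text{ on }(0,1),\qquad u^0:=-\phi\ \text{ on }(1,2).$$

Then $y^0:=(0,u^0)\in\mathcal B$. For $b>0$ and $y\in\mathcal B$, put

$$\Theta(y):=2\langle d(2)-d(1)\rangle_1-\langle d(2)-d(1)\rangle_2,\qquad\Phi(y):=\tfrac12\|y-y^0\|_*^2+b\,\Theta(y)+\pi(y).$$

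Clearly $\Phi(y^0)=\pi(y^0)=0$.

Let $y^1=(d^1,u^1)\in\mathcal B$ start from zero, with $u^1-u^0=2/a$ on $(0,1)$ and $u^1-u^0=2$ on $(1,2)$. On $K_1$ we have $d^1(1)=d^1(2)=2$. On $K_2$ we have $d^1(1)=0$ and $d^1(2)=a$. Hence $\Theta(y^1)=-a$ and $\pi(y^1)=2$.

Since $0\le d^1\le2/a$ and $u^1-u^0$ is constant in space, $\|y^1-y^0\|_*$ is bounded independently of $\varrho$ and $\phi$. We can thus fix $b$, independently of $\varrho$ and $\phi$, such that $\Phi(y^1)\le-3$.

(2) Let $y\in\mathcal B$ with $\pi(y)\le1$. Set $h:=u-u^0$ and $A:=\langle d(2)-d(1)\rangle_1\ge0$. For a.a. $t\in(1,2)$,

$$\langle h(t)\rangle_1=\langle u(t)\rangle_1\le\langle\dot d(t)+d(t)\rangle_1\le\langle\dot d(t)\rangle_1+1+A.$$

On $K_2$ we have $u=h-1$ and $d\ge0$. The Hölder continuity of $h(t)$ gives

$$\dot d(t)\le(h(t)-1)^+\le\langle\dot d(t)\rangle_1+A+c\,\varrho^\gamma\|h(t)\|_D\quad\text{on }K_2 .$$

Integrating over $(1,2)$, we get $\Theta(y)\ge-c_1\varrho^\gamma\|y-y^0\|_*$, with $c_1$ independent of $\varrho$ and $\phi$. We fix $\varrho$ such that $(bc_1\varrho^\gamma)^2\le1/8$. Young's inequality then yields

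$$\Phi(y)\ge\pi(y)+\tfrac14\|y-y^0\|_*^2-\tfrac18. \tag{4.1}$$

(3) It remains to approximate $\Phi$ by a tracking functional. In $\Phi$, replace $d(i)$, $i=1,2$, by $(M_\delta d)(i)$. For $y\in\mathcal B$,

$$\|d(i)-(M_\delta d)(i)\|\le\delta^{1/2}\|\dot d\|_{L^2(0,2;L^2(\Omega))}\le c\,\delta^{1/2}\|y\|_* .$$

The resulting functional is $\frac12\|y\|_*^2$ plus a continuous affine functional on $Z$. Since $B$ is injective, the functionals $(e,B\,\cdot)_H$, $e\in H$, are dense in $Z^*$. Hence, for every $\iota>0$, there are $e_1$ and $c_\Psi$ with

$$|\Psi(y)-\Phi(y)|\le\iota\,(1+\|y-y^0\|_*)\qquad\forall\,y\in\mathcal B.$$

By (4.1), $\Psi(y)\ge\pi(y)-\frac18-\iota-\iota^2$ whenever $\pi(y)\le1$. Both assertions follow for small $\iota$. ∎

*Proof of Theorem* 4.1. (1) We insert the model problem at the end of the time interval. For $2\tau\le T$, let $W:=(T-2\tau,T)$ and

$$\tilde y(t):=\tau^{1/2}\,y(T-2\tau+\tau t),\qquad t\in(0,2).$$

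Then $\|\tilde y\|_*=\|\chi_Wy\|_*$, and $y\in\mathcal A_\tau$ implies $\tilde y\in\mathcal B$. Let $e^\tau\in H$ vanish outside $W$ and have the rescaling $e_1$. Its norm does not depend on $\tau$.

For $n\in\mathbb N$, set

$$U_{\tau,n}:=\{y\in\mathcal A_\tau:\pi(\tilde y)\le1/n\},\qquad\Gamma_{\tau,n}:=\{y\in\mathcal A_\tau:\pi(\tilde y)=1/n\}.$$

The map $y\mapsto\pi(\tilde y)$ is continuous, nonnegative, positively homogeneous, and not identically zero on $\mathcal A_\tau$. So both sets are nonempty and closed.

Fix $e\in H$, and let $y_0$ minimize $J_e$ over $\mathcal C$. The functional $\Xi_\tau:=J_{e+e^\tau}+c_\Psi-J_e(y_0)$ can be written as

$$\Xi_\tau(y)=J_e(y-\chi_Wy)-J_e(y_0)-(\chi_We,By)_H+\Psi(\tilde y). \tag{4.2}$$

As $\tau\searrow0$, the restrictions of $e$ and $J_e'(y_0)$ to $W$ tend to zero in norm. Convexity and (2.10) give, uniformly in $y\in\mathcal A_\tau$,

$$J_e(y-\chi_Wy)-J_e(y_0)\ge J_e'(y_0)(y-y_0)-J_e'(y_0)(\chi_Wy)\ge-o(1)\|y\|_Z.$$

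Thus $\Xi_\tau(y)\ge\Psi(\tilde y)-o(1)\|y\|_Z$. The sets $\{\Xi_\tau\le1\}$ are bounded independently of $\tau$. By Lemma 4.2.1, we conclude that, for small $\tau$,

$$\Xi_\tau(y)\ge\pi(\tilde y)-\tfrac13\qquad\forall\,y\in U_{\tau,1}. \tag{4.3}$$

(2) For upper bounds, choose $\hat y_\tau=(\hat d_\tau,\hat u_\tau)\in\mathcal A_\tau$ with $J_e(\hat y_\tau)\le\inf_{\mathcal A_\tau}J_e+\tau$. By Theorem 2.6.1 and (2.11), $\hat y_\tau\to y_0$ in $Z$. Since $\hat d_\tau$ is nonnegative and nondecreasing,

$$2\tau\|\hat d_\tau(T-2\tau)\|^2\le\|\chi_W\hat y_\tau\|_Z^2\to0. \tag{4.4}$$

For $i=0,1$, let $y^i_\tau\in\mathcal A_\tau$ have the input $\hat u_\tau$ outside $W$, and the input with rescaling $u^i$ on $W$. By (2.1) and (4.4), its rescaled damage converges to that of $y^i$ in $C([0,2];L^2(\Omega))$. Hence $y^0_\tau\in U_{\tau,1}$ for small $\tau$, and (4.2) gives $\Xi_\tau(y_\tau^i)\to\Psi(y^i)$.

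Together with (4.3), this shows that, for small $\tau$,

$$\inf_{\mathcal A_\tau}\Xi_\tau<-\tfrac32,\qquad-\tfrac13\le\inf_{U_{\tau,1}}\Xi_\tau<\tfrac12,\qquad\inf_{\Gamma_{\tau,1}}\Xi_\tau\ge\tfrac23 .$$

We apply this with $ne$ in place of $e$. Since $\mathcal A_\tau$ is a cone and $J_{ne'}(ny)=n^2J_{e'}(y)$, the target $e':=e+e^\tau/n$ satisfies

$$\inf_{\mathcal A_\tau}J_{e'}+n^{-2}<\inf_{U_{\tau,n}}J_{e'}<\inf_{\Gamma_{\tau,n}}J_{e'} \tag{4.5}$$

for all $\tau$ below a threshold depending on $e$ and $n$.

(3) Let $\tau_k:=\epsilon_k/\beta$. For $k$ with $2\tau_k\le T$, let $G_k$ be the set of $e\in H$ such that, for some $n$,

$$\inf_{\mathcal A_{\tau_k}}J_e+\vartheta_k<\inf_{U_{\tau_k,n}}J_e<\inf_{\Gamma_{\tau_k,n}}J_e .$$

These infima are concave and locally bounded functions of $e$, hence continuous. So $G_k$ is open. By (4.5), the union $\bigcup_{k\ge k_0}G_k$ is dense for every $k_0$: given $e$, we first take $n$ large and then $k$ large. Consequently, the targets that lie in infinitely many $G_k$ form a residual set.

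By Lemma A.1, the targets for which $J_e$ attains its minimum on each of the countably many sets $\mathcal A_{\tau_k}$ and $U_{\tau_k,n}$ also form a residual set. Let $e$ belong to both residual sets, and let $e\in G_k$ with associated $n$. A minimizer over $U_{\tau_k,n}$ cannot lie in $\Gamma_{\tau_k,n}$. It is therefore a local minimizer on $\mathcal A_{\tau_k}$, and its value exceeds the minimum by more than $\vartheta_k$. ∎

We now show that Theorem 3.2.2 fails for strongly stationary points and for $p=\infty$, even if the targets are constant.

**Theorem 4.3 (strongly stationary points need not become optimal).** *Let*

$$\varphi_d\equiv\frac r\beta+\alpha_1,\qquad\ell_d\equiv r-\beta-\frac{\alpha_1}{\alpha_2\beta},\qquad c_0:=\alpha_1+\frac{\alpha_2\beta^2}{1+\alpha_2\beta^2}.$$

*For every $t_0\in(0,T)$ and all sufficiently small $\epsilon$, problem $(\mathrm Q_\epsilon)$ has a strongly stationary point $\ell_\epsilon$ that is a strict $L^\infty$-local minimizer, such that*

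$$\lim_{\epsilon\searrow0}\big(j_\epsilon(\ell_\epsilon)-\inf j_\epsilon\big)=\tfrac12\,c_0\,|\Omega|\,t_0>0 .$$

*Proof.* (1) Let $y_0:=(1,0)\in\mathcal C$. From $\int_\Omega\Lambda y\,dx=\beta\int_\Omega(u-d)\,dx$, one obtains $(e,By)_H=(y_0,y)_*$ for all $y\in Z$. We may therefore use the objective $J(y)=\frac12\|y-y_0\|_*^2$. In particular, $y_0$ solves $(\mathrm P_0)$, and $\inf_{\mathcal A_\tau}J\to0$ by Theorem 2.6.1.

Put $I:=(t_0,t_0+\tau)$, and let $\bar y$ be the unique minimizer of $J$ on the closed subspace

$$Z_I:=\{(d,u)\in Z:\ d\in H_0^1(0,T;L^2(\Omega)),\ \tau\dot d=\chi_I(u-d)\}.$$

Spatial averaging maps $Z_I$ into itself and does not increase $J$. Hence $\bar y$ is constant in space.

For spatially constant pairs, with $s=u-d$ and $\kappa:=\alpha_2\beta^2$, we have $J(y)=|\Omega|\int_0^Tq(d,s)\,dt$, where

$$q(d,s):=\tfrac12(d+s)^2+\tfrac{\alpha_1}2(d-1)^2+\tfrac\kappa2(s+1)^2 .$$

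Outside $I$, the variable $s$ is free. There,

$$\bar s=-\frac{\bar d+\kappa}{1+\kappa},\qquad q(\bar d,\bar s)=\frac{c_0}2(\bar d-1)^2. \tag{4.6}$$

With $\rho(\theta):=\bar d(t_0+\tau\theta)$, it follows that

$$\frac{J(\bar y)}{|\Omega|}=\frac{c_0}2\,t_0+\tau\int_0^1q(\rho,\rho')\,d\theta+\frac{c_0}2(T-t_0-\tau)(\rho(1)-1)^2 .$$

The function $\rho$ minimizes this expression subject to $\rho(0)=0$. Comparison with $\theta\mapsto\theta$ shows that the last two terms are $O(\tau)$. Thus $J(\bar y)\to\frac12c_0|\Omega|t_0$ and $\rho(1)\to1$.

(2) The Euler–Lagrange equation for $\rho$ is

$$(1+\kappa)\rho''=(1+\alpha_1)(\rho-\rho_*),\qquad\rho_*:=\frac{\alpha_1}{1+\alpha_1}.$$

For small $\tau$ we have $\rho(0)<\rho_*<\rho(1)$. Then $\rho-\rho_*$ is a positive multiple of a shifted and rescaled hyperbolic sine, so $\rho'>0$ on $[0,1]$.

Together with (4.6), this shows that $\bar s$ is positive on $I$, negative outside $I$, and bounded away from zero. Hence $\bar y\in\mathcal A_\tau$.

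Let $y\in\mathcal A_\tau$ be sufficiently close to $\bar y$ in $L^\infty(0,T;L^2(\Omega)\times D)$. By the embedding $D\hookrightarrow L^\infty(\Omega)$ and (2.1), $u-d$ has the same signs as $\bar s$. Therefore $y\in Z_I$, and $J(y)>J(\bar y)$ unless $y=\bar y$.

(3) Define $\xi\in H_T^1(0,T;L^2(\Omega))$ and $\mu$ by

$$-\dot\xi+\tau^{-1}\chi_I\,\xi=\partial_dJ(\bar y),\qquad\mu:=\tau^{-1}\chi_I\,\xi .$$

For $(d,u)\in Z_I$, integration by parts gives $\partial_dJ(\bar y)d=\iint\mu u$. Since $J'(\bar y)$ vanishes on $Z_I$ and $u\in L^2(0,T;D)$ is arbitrary, we get $\partial_uJ(\bar y)=-\mu$. So (2.3) holds, and $\ell_\epsilon:=r+\Lambda\bar y$ has the asserted properties. ∎

**Discussion. Comparison to known results.** The controls in Theorem 4.3 damage the body by a pulse at an arbitrary time $t_0$, whereas the solution of $(\mathrm Q_0)$ is damaged from the start. The set $\{\bar s=0\}$ is empty, so they are classical KKT points. Directional derivatives do not detect the gain from an earlier pulse, since the load must first cover a finite distance to the threshold. Inequality (2.4) does detect it.

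The criterion for global optimality in [1] consists of lower bounds on the adjoint state and the multiplier, which enter there as hypotheses. The bounds (2.6) play a comparable role. They are weaker, but they hold at every local minimizer.

In contrast to [12, 18], the limit problem here has lost the complementarity relation of the rate-independent model. The pulses responsible for this are small in $L^2$ but not in $H^1$ with respect to time, and the same is true of the needle variations.

*Remark* 4.4. We do not claim that the exponent in Corollary 3.3 is optimal. The restriction to $N\le3$ and to $L^2(\Omega)$-valued loads provides the Hölder embedding used in Lemma 2.2. The absence of control constraints is used in Lemmas 2.4 and 2.5. Whether a version of Theorem 3.2 holds without these restrictions remains open.

## Appendix A. Generic existence of minimizers.

The following is a standard consequence of Asplund's theorem [2], which states that a continuous convex function on a Hilbert space is Fréchet differentiable on a residual set. For related results in nonconvex optimization, see [3].

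**Lemma A.1.** *Let Assumption* 2.1 *hold, and let $U\subset\mathcal A_\tau$ be nonempty and closed. Let $H$ be a Hilbert space, and let $B\in\mathcal L(Z,H)$ be such that a sequence $\{y_n\}\subset\mathcal A_\tau$ converges whenever $\{By_n\}$ does. Then $J-(e,B\,\cdot)_H$ attains its minimum on $U$ for all $e$ in a residual subset of $H$.*

The hypothesis holds for the identity on $Z$. It also holds for the operator $B$ of section 3, because the states depend continuously on the load.

*Proof.* Since $J$ grows quadratically, the convex function

$$f(e):=\sup_{y\in U}\big[(e,By)_H-J(y)\big]$$

is bounded on bounded sets, hence continuous. Let $e$ be a point of Fréchet differentiability, and let $\{y_n\}\subset U$ attain the supremum up to errors $\delta_n\to0$. For $k\in H$,

$$(k,By_n-\nabla f(e))_H\le\delta_n+f(e+k)-f(e)-(k,\nabla f(e))_H=\delta_n+o(\|k\|_H).$$

We take the supremum over $\|k\|_H=\varrho$ and divide by $\varrho$. Letting first $n\to\infty$ and then $\varrho\searrow0$ shows that $By_n\to\nabla f(e)$. Hence $\{y_n\}$ converges, and its limit is a minimizer in $U$. ∎
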